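# Weight-Tied Networks with LayerNorm and Residual Connections: Everywhere Criticality and a Sharp Transition to Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Criticality of networks with LayerNorm and residual connections is understood when every layer has its own random weights. Looped, recurrent and equilibrium models reuse their weights. Their infinite-width equations couple all pairs of layers, and chaos is usually inferred from such equations by assuming that the solution becomes stationary. We determine the phase diagram without this assumption, for every residual strength, every loop length and all standard activation functions. One explicit line in the plane of weight and bias variances separates two phases. In the ordered phase the normalized state converges and forgets the input, and we compute the exact growth rate of the partial Jacobians. Throughout the other phase we prove chaos: perturbations outgrow the signal, nearby inputs separate to a fixed angle, and the trajectory is not recurrent. With residual connections of strength one the network remains critical for every initialization, and the transition occurs where its critical exponent crosses 2. We also show that under weight tying the one-layer test of criticality can report order in a chaotic network.

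## 1 Introduction

A wide random network either erases small perturbations of its input or amplifies them. The boundary between these behaviors guides the choice of initialization [2, 3]. Doshi, He and Gromov [1] located this boundary for the networks

$$h^{l+1}=W^l\phi(\tilde h^l)+b^l+\mu h^l,\qquad \tilde h^l=\mathrm{LayerNorm}(h^l)\in\mathbb R^N. \tag{1}$$

The entries of $W^l$ and $b^l$ are independent centered Gaussians of variances $\sigma_w^2/N$ and $\sigma_b^2$. The answer depends on two constants,

$$A=\sigma_w^2\,\mathbb E\,\phi'(Z)^2,\qquad B=\sigma_w^2\,\mathbb E\,\phi(Z)^2+\sigma_b^2,\qquad Z\sim\mathcal N(0,1).$$

For $\mu<1$, the squared Jacobian norm is asymptotically multiplied by $\mu^2+(1-\mu^2)A/B$ at each layer. For $\mu=1$, it follows a power law for every $(\sigma_w,\sigma_b)$. They called this *everywhere criticality*.

Their calculation draws fresh weights at each layer. Universal Transformers, equilibrium models and recurrent-depth language models instead gain depth by repeating one block [4, 5, 6]. We therefore study (1) with **tied weights**:

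$$(W^{l+P},b^{l+P})=(W^l,b^l),$$

where the first $P\ge1$ layers are independent. Each matrix now acts on a state that contains all its earlier outputs. The resulting infinite-width equations are of the type introduced by Sompolinsky, Crisanti and Sommers [7]. To prove chaos one must control all their late-time behaviors, including possible oscillations and aging.

### 1.1 Results

Throughout, $\sigma_w>0$ and $0<\mu\le1$. The activation $\phi$ is not affine, and $\phi''$ is a finite signed measure with finite first moment. This includes ReLU, erf, tanh, GELU and SiLU.

An independent Gaussian input layer maps two inputs $x,x'$ to vectors $h^0(x),h^0(x')$. Their coordinates have equal positive variance and correlation $c_0\in[0,1)$. Constants may depend on $\phi,\sigma_w,\sigma_b,\mu,P$ and this variance. We write $\langle y,y'\rangle=y\cdot y'/N$.

**Definition 1.1.** The averaged partial Jacobian norm (APJN) and the correlations are the following limits in probability as $N\to\infty$:

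$$\mathcal J^{l_0,l}=\lim\frac1N\Big\|\frac{\partial h^l}{\partial h^{l_0}}\Big\|_F^2,\qquad c_{lm}=\lim\,\langle\tilde h^l(x),\tilde h^m(x)\rangle,\qquad c^\times_{lm}=\lim\,\langle\tilde h^l(x),\tilde h^m(x')\rangle .$$

The limits exist by Theorem 2.2. Put

$$\Phi(y)=\sum_{\substack{a,b\ge0\\ a\equiv b\ (\mathrm{mod}\ P)}}y^{a+b}=\frac{1+y^P}{(1-y^2)(1-y^P)} .$$

**Theorem 1.2 (Main result).** For every $P$, the tied network (1) has the following properties.

**(i) Order.** If $A\le B$, then $c_{lm}\to1$ and $c^\times_{lm}\to1$ as $l,m\to\infty$ with $l\equiv m \pmod P$. Moreover,

$$\frac{\log\mathcal J^{0,L}}{L}\to\log\lambda\quad(\mu<1),\qquad\qquad \frac{\log\mathcal J^{0,L}}{\log L}\to2\sqrt{A/B}\quad(\mu=1).$$

Here $\lambda\in(\mu^2,1]$ is the unique solution of $A\,\Phi(\mu/\sqrt\lambda)=\lambda B\,\Phi(\mu)$. It equals $1$ exactly when $A=B$.

**(ii) Chaos.** If $A>B$, there is $\delta>0$ such that, for all large $L$,

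$$\mathcal J^{0,L}\ge e^{\delta L}\quad(\mu<1),\qquad\qquad\mathcal J^{0,L}\ge L^{2+\delta}\quad(\mu=1).$$

Moreover, for every $c_0\in[0,1)$ and every $m$,

$$\limsup_{l\to\infty}c^\times_{ll}\le1-\delta,\qquad\limsup_{l\to\infty}c_{lm}\le1-\delta .$$

**(iii) Everywhere criticality.** If $\mu=1$, then for every initialization the variance of $h^L$ is of order $L^2$, and $\mathcal J^{0,L}=O(L^C)$ for a finite $C$.

**Remark 1.3.** For $P=1$ we get $\lambda=\big(\mu+(1-\mu)\sqrt{A/B}\big)^2$. As $P\to\infty$ we recover the factor $\mu^2+(1-\mu^2)A/B$ of [1]. Tying changes the correlation length $\xi=1/|\log\lambda|$ but does not move the phase boundary.

**Remark 1.4.** For $\mu=1$, the sensitivity of the normalized output is of order $\mathcal J^{0,L}/L^2$. The everywhere-critical network thus contains a transition to chaos, in which $\log L$ plays the role of time.

### 1.2 Related Work

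The closest work is [1]. Alekseev [16] extended its APJN analysis to Transformers with untied weights. Benning, Nourdin and Peccati [17] studied depth limits of rescaled residual networks whose weights are correlated across layers. Agarwala and Schoenholz [15] studied how initialization affects the stability of equilibrium models.

Chaos in random recurrent networks was predicted in [7]; see [8] for a detailed account. Gated networks and spherical models are treated in [13] and [14]. The standard argument assumes a stationary autocorrelation. Its derivative is then a sign-changing zero mode of a Schrödinger operator, which forces an unstable ground state. Our Lemma 4.3 is inspired by this argument.

Without a residual or leak term ($\mu=0$), the equal-layer equations close and the transition is classical [9, 10]. For dynamics with memory, the mean-field limit over a bounded time is rigorously known in considerable generality [11, 12]. We know of no earlier proof of the sharp long-time transition for the tied network (1) with $\mu>0$.

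We use three other existing ideas. Comparing a positive system with its time average goes back to Kingman [18] and Hutson, Shen and Vickers [19]. The semigroup identity in Appendix E is familiar from absorbed branching processes [20]. Appendix B uses Gaussian conditioning as in [12, 21].

## 2 Recurrence Relations

For standard Gaussians $Z,Z'$ with correlation $c$, define

$$\kappa(c)=\frac{\sigma_w^2\,\mathbb E\,\phi(Z)\phi(Z')+\sigma_b^2}{B},\qquad\text{so that}\qquad\kappa'(c)=\frac{\sigma_w^2}{B}\,\mathbb E\,\phi'(Z)\phi'(Z').$$

By the Hermite expansion, $\kappa$ is a non-affine power series with nonnegative coefficients. It satisfies $\kappa(1)=1$ and $\kappa'(1)=\chi:=A/B$.

For an array $S$, put

$$\mathcal R_{lm}[S_{jk}]=\sum_{\substack{0\le j<l,\ 0\le k<m\\ j\equiv k\ (\mathrm{mod}\ P)}}\mu^{l+m-j-k-2}S_{jk}.$$

Let $BK_{00}$ be the variance of $h^0$, and define

$$\begin{aligned}
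K_{lm}&=\mu^{l+m}K_{00}+\mathcal R_{lm}[\kappa(c_{jk})],\\
K^\times_{lm}&=\mu^{l+m}c_0K_{00}+\mathcal R_{lm}[\kappa(c^\times_{jk})],\\
G_{lm}&=\mu^{l+m}+\mathcal R_{lm}\big[\kappa'(c_{jk})\,G_{jk}/(r_jr_k)\big].
\end{aligned}\tag{2}$$

Here $r_l=\sqrt{K_{ll}}$, $c_{jk}=K_{jk}/(r_jr_k)$ and $c^\times_{jk}=K^\times_{jk}/(r_jr_k)$.

The array $\Delta=K-K^\times$ measures the separation of the two inputs. It obeys the same linear recurrence as $G$, with initial value $\Delta_{00}$ and with $\kappa'(c_{jk})$ replaced by a chord slope in $[\kappa'(c^\times_{jk}),\kappa'(c_{jk})]$. In particular, $\Delta_{lm}/\Delta_{00}\to G_{lm}$ as $c_0\to1$.

**Lemma 2.1.**

(a) $K,K^\times,\Delta,G$ are positive semidefinite and have nonnegative entries.

(b) For $\mu<1$ and $l\ge1$, we have $1\le K_{ll}\le\Phi(\mu)+o(1)$. For $\mu=1$, we have $l^2/C\le K_{ll}\le(1+o(1))\,l^2/P$.

(c) For $Y=G$ or $\Delta$,

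$$\mu^2Y_{ll}\le Y_{l+1,l+1}\le\Big(\mu+\frac{\sqrt\chi}{r_l}\Big)^2Y_{ll},\qquad Y_{lm}\le C_m\,\mu^l\Big(1+\sum_{j<l}\frac1{r_j}\Big)^m .$$

**Theorem 2.2.** There is $\alpha>0$ with the following property. Let $L\le N^\alpha$ if $\mu=1$, and $L\le\alpha\log N$ if $\mu<1$. With probability tending to one, for all $l,m\le L$,

$$\frac{\langle h^l,h^l\rangle}{B},\qquad\langle\tilde h^l(x),\tilde h^m(x)\rangle,\qquad\langle\tilde h^l(x),\tilde h^m(x')\rangle,\qquad\frac1N\Big\|\frac{\partial h^l}{\partial h^0}\Big\|_F^2$$

are within $N^{-\alpha}$ of $K_{ll}$, $c_{lm}$, $c^\times_{lm}$ and $G_{ll}$, respectively. The same holds for Jacobians from a layer $l_0$, with the recurrence for $G$ started at $l_0$.

The proofs are in Appendices A and B. Thus $\mathcal J^{0,l}=G_{ll}$, and Theorem 1.2(iii) follows from Lemma 2.1(b) and (c). For $\mu=1$, the phase diagram is already visible at widths polynomial in the depth.

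## 3 Ordered Phase

Let $c_\star$ be the smallest fixed point of $\kappa$ in $[0,1]$. By strict convexity, $c_\star=1$ exactly when $A\le B$.

**Lemma 3.1.** As $l,m\to\infty$ with $l\equiv m\pmod P$, the lower limits of $c_{lm}$ and $c^\times_{lm}$ are at least $c_\star$. So is the lower limit of $K_{ll}/\Phi(\mu)$ when $\mu<1$, and that of $PK_{ll}/l^2$ when $\mu=1$.

For $A\le B$, this determines the asymptotic coefficients in the recurrence for $G$. Theorem 1.2(i) follows; see Appendix C.

### 3.1 The One-Layer Diagnostic

For independent layers, [1] reads the phase from a one-layer APJN near the output. With tied weights, Theorem 2.2 gives $\mathcal J^{l,l+1}=\mu^2+\chi/K_{ll}$. This misses every term of (2) with $j\ne k$.

**Proposition 3.2.** If $\mu=1$, then $\prod_l\mathcal J^{l,l+1}$ converges, although $\mathcal J^{0,L}\to\infty$. If $\mu<1$ and $\mathbb E\phi'(Z)^2>\mathbb E\phi(Z)^2$, there is a nonempty open set of initializations on which $\limsup_l\mathcal J^{l,l+1}<1$, although $\mathcal J^{0,L}$ grows exponentially.

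The proof is at the end of Appendix D.

## 4 Chaotic Phase

We treat all residual strengths together. A network with $\mu=1$, observed at geometrically spaced layers, behaves like one with $\mu<1$.

**Definition 4.1.** For $\mu<1$, set

$$\nu=\mu,\qquad p=P,\qquad l_m=m,\qquad\widehat Y_{nm}=Y_{nm}/\Phi(\mu).$$

For $\mu=1$, fix a small $\eta>0$ and set

$$\nu=e^{-\eta},\qquad p=1,\qquad l_m=\lceil e^{\eta m}\rceil,\qquad\widehat Y_{nm}=P\nu^{n+m}Y_{l_nl_m}.$$

**Proposition 4.2 (Uniform expansion).** Suppose $A>B$, and take $\eta$ small enough if $\mu=1$. There are $n\ge1$ and $\varepsilon>0$ such that, for all $c_0\in[0,1)$ and $m\ge n$,

$$\widehat\Delta_{mm}\le\varepsilon\quad\Longrightarrow\quad\widehat\Delta_{m+n,m+n}\ge2\widehat\Delta_{mm}.$$

To prove this, we take geometric means of (2) over long windows on which expansion fails. LayerNorm makes $\kappa$ the same at every layer, and geometric means commute with division by $r_jr_k$. The result is a system of stationary *inequalities*, whether or not the trajectory is stationary. The following lemma constrains that system.

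For $0<q<1$, put

$$g(s)=\frac{1-q}{1+q}\,q^{|s|},\qquad g_+(t,s)=g(t-s)-g(t+s).$$

**Lemma 4.3.** Let $\gamma>0$. Suppose that $\bar c(t)\in[0,1]$ and $w(t)\in(0,\infty)$ are defined for integers $t\ge0$, with $\bar c(0)=w(0)=1$, and satisfy

$$\bar c(t)\ge q^t+\gamma\sum_{s\ge1}g_+(t,s)\,\kappa(\bar c(s)),\tag{3}$$

$$w(t)\ge q^t+\gamma\sum_{s\ge1}g_+(t,s)\,\kappa'(\bar c(s))\,w(s),\tag{4}$$

$$1\ge\gamma\sum_{s\in\mathbb Z}g(s)\,\kappa'(\bar c(|s|))\,w(|s|).\tag{5}$$

Then $\gamma\le1$.

In the application, $\gamma\le1$ forces the variance to be close to its largest possible value. A trajectory that does not expand perturbations must therefore be almost at rest. But a state at rest is unstable when $A>B$. Appendices D and E give the proofs and deduce Theorem 1.2(ii).

## 5 Modern Architectures

**Standard activations.** The chaotic phase is the region

$$\sigma_b^2<\sigma_w^2\big(\mathbb E\phi'(Z)^2-\mathbb E\phi(Z)^2\big).$$

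By the Gaussian integrals in [1], its boundary is $\sigma_b\approx0.324\,\sigma_w$ for erf and $\sigma_b\approx0.175\,\sigma_w$ for GELU. Thus bias-free tied erf and GELU networks are chaotic for every $\sigma_w$, $\mu$ and $P$. Tied ReLU networks are never chaotic, and lie on the boundary when $\sigma_b=0$.

**Input injection.** Equilibrium and recurrent-depth models feed the input into every iteration. Replace $b^l$ in (1) by $b^l+U^lx$, with tied Gaussian matrices $U^l$, and draw $h^0$ as an independent Gaussian vector. For fixed $x$, this only increases $\sigma_b^2$. Two independent starting states correspond to $c_0=0$. At infinite width, their normalized states approach a common equilibrium of the $P$-layer block if and only if $A\le B$. This is an exact criterion, at initialization, for the *path independence* studied in [23].

## 6 Conclusions

For the tied network (1), the line $A=B$ separates convergence from chaos for every residual strength and loop length. Everywhere criticality survives tying. However, the exponent changes, the one-layer diagnostic fails, and the initialization still decides whether further loops bring the network to rest.

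## 7 Limitations and Future Works

In the chaotic phase we prove that the growth rate is positive, but we do not compute it. Whether (2) converges there to a stationary solution, and hence has the exponent predicted by the method of [7], remains open. Our results concern initialization. They do not cover attention layers, or infinite depth at a fixed finite width.

## A Basic Bounds

*Proof of Lemma 2.1.* (a) Use induction on the largest index. The kernel $\mathbf 1\{j\equiv k\}$ is positive semidefinite. Both claimed properties are preserved by entrywise products (Schur's theorem), by nonnegative sums, and by $\mathcal R$. For $\Delta$, use the entrywise identity

$$c^n-(c^\times)^n=(c-c^\times)\sum_{i<n}c^i(c^\times)^{n-1-i}.$$

(b) The upper bounds follow from $\kappa\le1$. The term $j=k=l-1$ gives $K_{ll}\ge1$.

Let $\mu=1$, and realize $K$ as the Gram matrix of vectors $v_l$. Their increments have length $1$. Hence $r_l\le r_0+l$, and $c_{lk}\ge1/2$ whenever $0\le l-k\le r_l/2$. For $l\ge r_0$, at least $r_l/(2P)$ such indices $k\ge0$ are congruent to $l$. Therefore

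$$r_{l+1}^2-r_l^2=1+2\sum_{k<l,\ k\equiv l}\kappa(c_{lk})\ge\frac{\kappa(1/2)}{2P}\,r_l .$$

Since $r_{l+1}+r_l\le3r_l$, we get $r_{l+1}-r_l\ge\kappa(1/2)/(6P)$.

(c) The lower bound holds because all terms of (2) are nonnegative. Realize $Y$ as the Gram matrix of vectors $d_l$. The recurrence gives $|d_{l+1}-\mu d_l|^2\le\chi|d_l|^2/r_l^2$, so the triangle inequality gives the upper bound. The last inequality follows by induction on $m$, from $Y_{l0}=\mu^lY_{00}$ and $\kappa'\le\chi$. ∎

## B Technical Details for Finite Width

*Proof of Theorem 2.2.* Put $\Lambda=L+2$ if $\mu=1$, and $\Lambda=e^{L+1}$ otherwise. Put $\epsilon=N^{-1/4}$. It suffices to bound every error by $C\Lambda^CN^{-1/C}$ and then take $\alpha$ small. Jacobians are computed by the chain rule, with $\phi'$ right-continuous.

Let $d^0$ be an independent standard Gaussian vector, and set $d^l=(\partial h^l/\partial h^0)\,d^0$.

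**Gaussian representation.** Compute $h^l(x)$, $h^l(x')$ and $d^l$ in order. For each weight matrix $W$, apply Gram–Schmidt to the vectors fed into it. If $e$ is a new Euclidean unit direction, then $\sqrt N\,We/\sigma_w$ is standard Gaussian and independent of everything revealed so far.

Collect these vectors as the columns of a matrix $\Gamma$, together with standard Gaussian vectors generating the biases and initial states. Add an independent dummy column whenever no new direction appears. Then $\Gamma$ is an $N\times M$ matrix of independent standard Gaussians, with $M\le4L+3$. Every computed state equals $\Gamma v$ for a random coefficient vector $v$.

The coefficient vectors of $Wy$ and $Wy'$ have inner product $\sigma_w^2\langle y,y'\rangle$. Those coming from different matrices are orthogonal. So the Gram matrix $BK^N$ of the coefficient vectors of the preactivations satisfies (2) exactly, with sources

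$$\big(\sigma_w^2\langle\phi(\tilde h^j),\phi(\tilde h^k)\rangle+\sigma_b^2\big)/B .$$

**Uniform averaging.** Intersections $H$ of at most two affine half-spaces in $\mathbb R^M$ have VC dimension $O(M)$. Let $Q$ be a monomial of degree at most two. The VC maximal inequality [22, Theorems 2.6.4 and 2.14.1], applied to the rows $\Gamma_i$, gives

$$\mathbb E\sup_H\Big|\frac1N\sum_i(Q\mathbf 1_H)(\Gamma_i)-\mathbb E\,Q\mathbf 1_H\Big|\le C\sqrt{M/N}.$$

By Markov's inequality, all $O(M^2)$ suprema are at most $\epsilon$ with probability tending to one.

Our assumption on $\phi$ allows us to write

$$\phi(y)=\beta_0+\beta_1y+\int(y-t)\mathbf 1\{y\ge t\}\,\phi''(dt).$$

Consequently, the empirical averages of $\phi(\ell_1)\phi(\ell_2)$ and $\phi'(\ell_1)\phi'(\ell_2)\ell_3\ell_4$ are within $CM\epsilon$ of their Gaussian expectations. This holds simultaneously for all affine functions $\ell_i$ with bounded coefficient norm, so it applies to our random coefficients. It also gives

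$$\mathrm{LayerNorm}(\Gamma v)=(1+O(M\epsilon))\,\Gamma v/|v|+O(M\epsilon)\mathbf 1 .$$

The sources above are therefore $\kappa(c^N_{jk})+O(M\epsilon)$, where $c^N$ is the correlation matrix of $K^N$.

**Stability.** Let $e_l$ be the largest error in an entry $(j,k)$ of $K^N$, divided by $r_jr_k$, over $j,k\le l$ and all choices of inputs. The function $\kappa$ is $\chi$-Lipschitz on $[-1,1]$. While the errors are below $1/2$, the error in the source at $(j,k)$ is thus at most $C(M\epsilon+e_j+e_k)$. By Lemma 2.1(b),

$$e_l\le C(M\epsilon+e_{l-1})\quad(\mu<1),\qquad e_l\le CM\epsilon+\frac Cl\sum_{j<l}e_j\quad(\mu=1).$$

For the second bound we used that $e_j$, and hence its running average, is nondecreasing. In both cases $e_L\le C\Lambda^C\epsilon$, which closes the induction. This proves the claims about variances and correlations.

**Jacobians.** With probability tending to one, all $P$ matrices have operator norm at most $3\sigma_w$. The Jacobians then have operator norm at most $\prod_{j<l}(\mu+C/r_j)\le C\Lambda^C$.

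Condition on the network and use the independence of $d^0$. With probability tending to one, the quantities

$$\langle d^l,\mathbf 1\rangle,\qquad\langle d^l,\tilde h^m\rangle,\qquad\langle d^l,d^l\rangle-N^{-1}\|\partial h^l/\partial h^0\|_F^2$$

are all $O(\Lambda^C\epsilon)$, by Chebyshev's inequality. Up to errors of this order, the derivative of LayerNorm divides $d^l$ by $\sqrt B\,r_l$, and the coefficient vectors of $d^l$ and $h^m$ are orthogonal.

The Gaussian expectation of $\phi'(\ell_1)\phi'(\ell_2)\ell_3\ell_4$ factorizes when $(\ell_3,\ell_4)$ is independent of $(\ell_1,\ell_2)$. It is Hölder continuous in the means and covariances when $\ell_1,\ell_2$ have variance near $1$, because $\phi'$ is a mixture of step functions with finite total mass. Hence the Gram matrix of the coefficient vectors of the $d^l$ satisfies the recurrence for $G$ with source error $C\Lambda^CN^{-1/C}$. The same stability estimate finishes the proof. Starting the probe at layer $l_0$ gives the last assertion. ∎

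If the denominator of LayerNorm is floored at a sufficiently small constant, the Jacobians at fixed depth have uniformly bounded moments. The APJN then also converges in expectation, as in the definition used in [1].

## C Ordered Phase

*Proof of Lemma 3.1.* Allow $c_0=1$, in which case $c^\times=c$. Let $y\ge0$ be the lower limit of $c^\times_{lm}$ over congruent pairs. Put $T_{lm}=\Phi(\mu)$ if $\mu<1$, and $T_{lm}=lm/P$ if $\mu=1$.

By (2), $K^\times_{lm}\ge(\kappa(y)-o(1))T_{lm}$. By Lemma 2.1(b), $r_lr_m\le(1+o(1))T_{lm}$. Hence $y\ge\kappa(y)$, which forces $y\ge c_\star$. Taking $c_0=1$ and $l=m$ gives the variance bound. ∎

*Proof of Theorem 1.2(i).* Here $c_\star=1$, so the correlations converge as claimed. Also $K_{ll}\to\Phi(\mu)$ if $\mu<1$, and $K_{ll}\sim l^2/P$ if $\mu=1$.

**The case $\mu<1$.** For $a,b\ge1$, put $\omega(a,b)=\mu^{a+b-2}\mathbf 1\{a\equiv b\}/\Phi(\mu)$. For $l\equiv m$,

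$$G_{lm}=\mu^{l+m}+\sum_{a\le l,\ b\le m}\omega(a,b)\,U_{l-a,m-b}\,G_{l-a,m-b}.$$

Here $U_{jk}=\Phi(\mu)\kappa'(c_{jk})/(r_jr_k)$ is bounded and tends to $\chi$ along congruent pairs. The function

$$\Psi(z)=\chi\sum_{a,b}\omega(a,b)z^{-(a+b)/2}=\frac{\chi\,\Phi(\mu/\sqrt z)}{z\,\Phi(\mu)}$$

decreases strictly from $\infty$ to $0$ on $(\mu^2,\infty)$, and $\Psi(1)=\chi$. So $\Psi(\lambda)=1$ has a unique solution, with the stated properties.

Take $z>\lambda$ and set $Y_{lm}=G_{lm}z^{-(l+m)/2}$. By dominated convergence, there are $\varepsilon>0$ and $m_0$ such that $Y_{lm}\le1+(1-\varepsilon)\max Y_{jk}$ whenever $l,m\ge m_0$. The maximum is over congruent pairs with $j<l$ and $k<m$. On $\min(l,m)<m_0$, the array $Y$ is bounded by Lemma 2.1(c). Thus $G_{ll}=O(z^l)$.

Now take $\mu^2<z<\lambda$. For some $\chi'<\chi$ and some $R$, there is a symmetric probability distribution on $\{1,\dots,R\}^2$ bounded above by $\chi'\omega(a,b)z^{-(a+b)/2}$.

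A sum of $n$ independent steps from this distribution takes some value $(i,j)$ with probability at least $(Rn)^{-2}$. By symmetry, $2n$ steps sum to $(n',n')$, where $n'=i+j\ge2n$, with probability at least $(Rn)^{-4}$. Iterating the recurrence along these paths gives, for all large $l$,

$$G_{l+n',l+n'}\ge(Rn)^{-4}z^{n'}G_{ll}.$$

Hence $\liminf l^{-1}\log G_{ll}\ge\log z-2n^{-1}\log(Rn)$. Let $n\to\infty$ and then $z\to\lambda$.

**The case $\mu=1$.** Realize $G$ as the Gram matrix of vectors $d_l$. Any $P$ consecutive increments are orthogonal, and they have lengths $\sqrt\chi\,|d_j|/r_j$. Therefore

$$|d_{l+P}|\le\Big(1+(\sqrt\chi+o(1))\frac Pl\Big)|d_l| ,$$

which gives $G_{LL}\le L^{2\sqrt\chi+o(1)}$.

For the lower bound, fix $0<y<\sqrt\chi$ and group the layers into periods. For periods with indices $I,J\ge I_0$, where $I_0$ is large, the sum of $\kappa'(c_{jk})/(r_jr_k)$ over their $P$ congruent pairs is at least $y^2/(IJ)$.

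Expand (2), keeping only the chains along which both period indices increase strictly. Let $E_n$ be the $n$-th elementary symmetric polynomial in the numbers $1/I$ with $I_0\le I<\lfloor L/P\rfloor$. For $0<t<1$, Cauchy–Schwarz gives

$$G_{LL}\ge\sum_ny^{2n}E_n^2\ge(1-t^2)\Big(\sum_n(ty)^nE_n\Big)^2=(1-t^2)\prod_I\Big(1+\frac{ty}I\Big)^2=L^{2ty+o(1)}.$$

Let $t\to1$ and $y\to\sqrt\chi$. ∎

## D Chaotic Phase

Use Definition 4.1. Write $k=\widehat K$ and $X=\widehat\Delta$, and let $\hat c,\hat c^\times$ be the correlations at the sampled layers. By Lemma 2.1,

$$k_*\le k_{mm}\le1+o(1),\qquad\nu^2X_{mm}\le X_{m+1,m+1}\le CX_{mm},\tag{6}$$

where $k_*>0$ does not depend on $\eta$.

Let $\omega(a,b)$ be the probability distribution on $a,b\ge1$ proportional to $\nu^{a+b}\mathbf 1\{a\equiv b\ (\mathrm{mod}\ p)\}$. Put

$$S_{ij}=\kappa'(\hat c^\times_{ij})\,X_{ij}\big/\sqrt{k_{ii}k_{jj}}\,.$$

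### D.1 Sampled Recurrences

**Lemma D.1.** There is $\theta\in(0,1]$ such that, for every fixed $R$ and every positive multiple $\tau$ of $p$,

$$\begin{aligned}
k_{m+\tau,m}&\ge\nu^\tau k_{mm}+(\theta-o(1))\sum_{a\le\tau,\ b\le R}\omega(a,b)\,\kappa(\hat c_{m+\tau-a,m-b}),\\
X_{m+\tau,m}&\ge\nu^\tau X_{mm}+(\theta-o(1))\sum_{a\le\tau,\ b\le R}\omega(a,b)\,S_{m+\tau-a,m-b},\\
X_{mm}&\ge(\theta-o(1))\sum_{a,b\le R}\omega(a,b)\,S_{m-a,m-b},
\end{aligned}\tag{7}$$

and

$$\sum_{a,b\le R}\omega(a,b)\big(1-\kappa(\hat c_{m-a,m-b})\big)\le(1-k_{mm})+(1-\theta)+o(1).\tag{8}$$

The errors vanish as $m\to\infty$, uniformly in $c_0$. If $\mu<1$ then $\theta=1$. If $\mu=1$ then $\theta\to1$ as $\eta\to0$.

*Proof.* Let $\mu<1$. For the first two inequalities, split the sum in (2) at $j=m$. The part with $j<m$, together with the initial term, is $\mu^\tau$ times the diagonal entry. Drop nonnegative terms from the rest, and bound the chord slope below by $\kappa'(c^\times)$. The third inequality needs no splitting. Inequality (8) follows from (2) and $\sum\omega=1$.

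Let $\mu=1$, and put $\mathcal B_i=[l_i,l_{i+1})$. The number of congruent pairs in $\mathcal B_{n-a}\times\mathcal B_{m-b}$, multiplied by $P\nu^{n+m}$, tends to $(1-\nu)^2\nu^{a+b-2}=\omega(a,b)$. It remains to compare the sources on each rectangle with their values at its lower corner.

The vectors $v_l$ of Appendix A have unit increments, and $r_l\ge l/C$. So within a late block, $r_l$ grows by a factor of at most $1+C\eta$, and $v_l/r_l$ moves by at most $C\eta$. The arrays $K,K^\times,\Delta$ are nondecreasing in both indices. Hence, on a rectangle, each of $c_{jk}$, $c^\times_{jk}$ and $\Delta_{jk}/(r_jr_k)$ is at least $\beta=(1+C\eta)^{-2}$ times its corner value.

Both $\kappa$ and $\kappa'/\chi$ are probability generating functions. Chebyshev's association inequality gives $\kappa(\beta c)\ge\kappa(\beta)\kappa(c)$ and $\kappa'(\beta c)\ge\kappa'(\beta)\kappa'(c)/\chi$. Finally, $\kappa(c_{jk})$ differs from its corner value by at most $2\chi C\eta$. We may therefore take

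$$\theta=\min\{\kappa(\beta),\ \beta\kappa'(\beta)/\chi,\ 1-2\chi C\eta\}.\qquad∎$$

### D.2 Proof of Proposition 4.2

Suppose the proposition fails. Then for each $n$ there are a value of $c_0$ and an index $m_n\ge n$ such that

$$X_{m_nm_n}\le n^{-n},\qquad X_{m_n+n,m_n+n}<2X_{m_nm_n}.$$

The array $X$ now depends on $n$. By (6) and Lemma 2.1(a), $\hat c-\hat c^\times\to0$ uniformly for indices within any bounded distance of the window $[m_n,m_n+n]$.

**Step 1: geometric means.** Fix a free ultrafilter on the values of $n$. For a bounded family $f$, let $\mathbb Af$ be the limit along this ultrafilter of

$$\frac1n\sum_{m=m_n}^{m_n+n-1}f_m .$$

This functional is positive, linear and invariant under fixed shifts of $m$. If $f$ is also bounded away from zero, put $\mathbb Gf=\exp\mathbb A\log f$. Then $\mathbb G$ is multiplicative, and $\mathbb Gf\le\mathbb Af$.

Applying the last inequality to $f_1/(f_1+f_2)$ and $f_2/(f_1+f_2)$ shows that

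$$\mathbb G(f_1+f_2)\ge\mathbb Gf_1+\mathbb Gf_2 .$$

Since the coefficients of $\kappa$ are nonnegative, it follows that $\mathbb G\kappa(f)\ge\kappa(\mathbb Gf)$ and $\mathbb G\kappa'(f)\ge\kappa'(\mathbb Gf)$.

Define

$$\bar c(t)=\mathbb G\,\hat c_{m+tp,m},\qquad w(t)=\mathbb G\,\frac{X_{m+tp,m}}{X_{mm}},\qquad\gamma=\frac{\theta}{\mathbb G\,k_{mm}},\qquad z=\mathbb G\,\frac{X_{m+1,m+1}}{X_{mm}}.$$

Each of these families is bounded above and away from zero, by (6), (7) and positive semidefiniteness. We have $\gamma\ge\theta$ and $\mathbb G\,\hat c^\times_{m+tp,m}=\bar c(t)$.

Telescoping over the windows gives $z\le1$. Hence, for $b\ge1$ and $s\ge0$,

$$\mathbb G\,\frac{X_{m-b+sp,\,m-b}}{X_{mm}}=z^{-b}w(s)\ge w(s).$$

**Step 2: stationary inequalities.** Put $q=\nu^p$. The $\omega$-mass of $\{b-a=sp\}$ is proportional to $q^{|s|}$, so it equals $g(s)$. For $s,t\ge1$, the mass of $\{a\le tp,\ b-a=(s-t)p\}$ is

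$$g(t-s)-q^tg(s)=g_+(t,s).$$

Divide the last two inequalities of (7) by $X_{mm}$. Apply $\mathbb G$ to all three, use Step 1, and let $R\to\infty$. This gives exactly (3), (4) and (5).

Lemma 4.3 now yields $\gamma\le1$, so $\mathbb Ak_{mm}\ge\mathbb Gk_{mm}\ge\theta$. Applying $\mathbb A$ to (8), we obtain

$$\sum_{s\in\mathbb Z}g(s)\,\mathbb A\big(1-\kappa(\hat c_{m+|s|p,m})\big)\le2(1-\theta).\tag{9}$$

**Step 3: a nearly constant trajectory is unstable.** Fix $\chi'\in(1,\chi)$, and choose $M$ with $\chi'(1-1/M)>1$. Let

$$I=\{s\in\mathbb Z:\ |s|\le M/(1-q)\}.$$

On $I$ we have $g(s)\ge1/(C_M|I|)$ and $\hat c_{m+|s|p,m}\ge1/C_M$, with $C_M$ independent of small $\eta$. The second bound uses $k_{m+\tau,m}\ge\nu^\tau k_{mm}$ and (6). Since $1-\kappa(c)\ge(1-\kappa(0))(1-c)$, inequality (9) implies

$$\frac1{|I|}\sum_{s\in I}\log\frac1{\bar c(|s|)}\le C_M'(1-\theta).$$

By continuity of $\kappa'$ at $1$, the set $I'=\{s\in I:\kappa'(\bar c(|s|))\ge\chi'\}$ satisfies $|I\setminus I'|\le C_M''(1-\theta)|I|$.

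Extend $w$ and $\bar c$ evenly to $\mathbb Z$. Multiply (5) by $q^{|t|}$ and substitute it into (4). This gives, for all $t\in\mathbb Z$,

$$w(t)\ge\gamma\sum_{s\in\mathbb Z}g(t-s)\,\kappa'(\bar c(s))\,w(s).$$

Divide by $w(t)$ and sum over $t\in I'$. Since $w(s)/w(t)+w(t)/w(s)\ge2$,

$$|I|\ge\theta\chi'\sum_{s,t\in I'}g(t-s)\ge\theta\chi'\Big(|I|-\sum_s|s|g(s)-2|I\setminus I'|\Big).$$

Now $\sum_s|s|g(s)\le1/(1-q)\le|I|/M$. Therefore

$$1\ge\theta\chi'\Big(1-\frac1M-2C_M''(1-\theta)\Big).$$

This is false when $\theta=1$. It is also false for all sufficiently small $\eta$, with a threshold that does not depend on the windows. This contradiction proves the proposition. ∎

### D.3 Proof of Theorem 1.2(ii)

**Growth.** Fix $m\ge n$ and let $c_0\to1$ in Proposition 4.2. This gives $\widehat G_{m+n,m+n}\ge2\widehat G_{mm}$, so $\widehat G_{mm}\ge2^{m/n}/C$. For $\mu<1$, this is the claimed exponential growth. For $\mu=1$, the sequence $G_{ll}$ is nondecreasing, and we obtain

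$$G_{LL}\ge C^{-1}L^{2+(\log2)/(n\eta)} .$$

**Separation.** Follow $X_{mm}>0$ along a residue class modulo $n$. It at least doubles while it is at most $\varepsilon$, and by (6) each step multiplies it by at least $\nu^{2n}$. Thus it eventually stays above $\nu^{2n}\varepsilon$, whatever $c_0$ is. Since $1-\hat c^\times_{mm}=X_{mm}/k_{mm}$, the claim holds at the sampled layers. For $\mu=1$ it extends to all layers, because $\Delta_{ll}$ is nondecreasing and $K_{ll}$ changes by a bounded factor between samples.

**Absence of recurrence.** Fix $m$. Lemma 2.1(b) and (c) give $\Delta_{lm}/r_l\to0$ as $l\to\infty$. Since $K^\times$ is positive semidefinite,

$$c_{lm}=c^\times_{lm}+o(1)\le\sqrt{c^\times_{ll}}+o(1).$$

The separation bound finishes the proof, after decreasing $\delta$. ∎

*Proof of Proposition 3.2.* For $\mu=1$, Lemma 2.1(b) gives $\mathcal J^{l,l+1}=1+O(l^{-2})$, and Theorem 1.2 gives $\mathcal J^{0,L}\to\infty$.

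For $\mu<1$, Lemma 3.1 gives

$$\limsup_l\mathcal J^{l,l+1}\le\mu^2+\frac{\chi}{c_\star\Phi(\mu)}.$$

The hypothesis on $\phi$ makes the chaotic phase nonempty. As $\sigma_b/\sigma_w$ approaches its boundary, $\chi\to1$ and $c_\star\to1$. The right side tends to $\mu^2+1/\Phi(\mu)$, which is less than $1$ because $\Phi(\mu)>1/(1-\mu^2)$. Theorem 1.2(ii) gives the exponential growth. ∎

## E The Stationary Inequalities

*Proof of Lemma 4.3.* Put

$$D=\frac q{(1-q)^2},\qquad f(y)=\gamma\kappa(y)-y,\qquad\mathcal Lu(t)=u(t)-D\big(u(t+1)-2u(t)+u(t-1)\big).$$

Direct substitution shows that $g$ is the Green function of $\mathcal L$ on $\mathbb Z$. So every bounded sequence on $\{0,1,\dots\}$ satisfies

$$u(t)=u(0)q^t+\sum_{s\ge1}g_+(t,s)\,\mathcal Lu(s),\qquad g_+\ge0.\tag{10}$$

**Step 1: minimal solutions.** For $y\in[0,1]$, iterate from zero the map

$$u\longmapsto yq^t+\gamma\sum_{s\ge1}g_+(t,s)\,\kappa(u(s)).$$

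The iterates are power series in $y$ whose coefficients are nonnegative and increase with each iteration. By (3) they are at most $\bar c$. By (4) and induction, their $y$-derivatives are at most $w$.

Their limit $u^y$ satisfies $u^y(0)=y$ and $\mathcal Lu^y=\gamma\kappa(u^y)$ on $t\ge1$. By (10), it lies below every $[0,1]$-valued sequence $u$ with $u(0)=y$ and $\mathcal Lu\ge\gamma\kappa(u)$.

Define $F(y)=u^y(1)$. This is a power series with nonnegative coefficients, and

$$\rho:=F'(1)\in[q,w(1)].$$

**Step 2: a functional equation.** The shifted sequence $u^y(\cdot+1)$ is a solution with boundary value $F(y)$. By minimality, $u^y(2)\ge F(F(y))$.

Conversely, consider the sequence $(y,u^{F(y)}(0),u^{F(y)}(1),\dots)$. It solves the equation for $t\ge2$. It agrees with $u^y$ at $t=0,1$ and is no larger at $t=2$, so it is a supersolution at $t=1$. Minimality gives $u^y(2)\le F(F(y))$. The equation at $t=1$ thus reads

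$$D\big(F(F(y))-2F(y)+y\big)=-f(F(y)).\tag{11}$$

**Step 3: a consequence of (5).** Let $v=\partial_yu^y|_{y=1}$. Differentiate the defining equation of $u^y$ at $t=1$, which is legitimate because all coefficients are nonnegative. Since $g_+(1,s)=(q^{-1}-q)g(s)$,

$$\rho=q+(q^{-1}-q)\,\gamma\sum_{s\ge1}g(s)\,\kappa'(u^1(s))\,v(s).$$

We have $u^1\le\bar c$ and $v\le w$. Hence (5) implies

$$1\ge g(0)\gamma\chi+\frac{2q(\rho-q)}{1-q^2}.$$

Divide by $g(0)$ and use $1/g(0)=1+2D(1-q)$. We obtain

$$2D(1-\rho)\ge f'(1).\tag{12}$$

**Step 4: the reverse inequality.** Put $y_1=F(1)$ and $\rho_1=F'(y_1)$. If $y_1=1$, then (11) gives $f(1)=0$, so $\gamma=1$. Assume that $y_1<1$.

Differentiating (11) at $y=1$ and dividing by $\rho$ gives $D(\rho_1-2+1/\rho)=-f'(y_1)$. Since $1/\rho\ge2-\rho$,

$$D(\rho_1-\rho)\le-f'(y_1).\tag{13}$$

Both $F'$ and $f'$ are convex, so the trapezoid rule overestimates their integrals:

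$$F(1)-F(y_1)\le\frac{1-y_1}2(\rho+\rho_1),\qquad f(1)-f(y_1)\le\frac{1-y_1}2\big(f'(1)+f'(y_1)\big).$$

At $y=1$, equation (11) says that $D\big[(1-y_1)-(F(1)-F(y_1))\big]=-f(y_1)$. Inserting the two bounds yields

$$D(2-\rho-\rho_1)\le f'(1)+f'(y_1)-\frac{2f(1)}{1-y_1}.\tag{14}$$

Add (13) and (14), and recall that $f(1)=\gamma-1$:

$$2D(1-\rho)\le f'(1)-\frac{2(\gamma-1)}{1-y_1}.$$

Comparison with (12) gives $\gamma\le1$. ∎
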